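\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\br}{\mathbf r}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{\bf Optimal Cuboid Tests for Multivariate Dependence: Critical Dimensions and the Price of Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale tests look for dependence between two random vectors by counting observations in cuboids. We ask how many observations any test needs when dependence of total size $\eps$ is spread over $k$ unknown cuboids and nothing else is assumed. Let $d$ be the larger of the two dimensions. Suppose first that the dependence has one sign on each cuboid, as it does when it is described by a decision tree. Up to subpolynomial factors, the answer is $k^{6/7}/\eps^{8/7}+\sqrt k/\eps^2$ from $d=2$ until $d$ approaches $\log_2\log k$. It is $k/\eps+\sqrt k/\eps^2$ when $\log\log k\ll d\ll\log k$, and $k/\eps^2$ when $\log k\ll d\le k^{o(1)}$. One test attains the first two rates without knowing $k$ or $\eps$. It controls the level at every sample size, uses no resampling, and runs in almost linear time. We then show that the sign condition is essential. Without it, the first formula is false in every fixed dimension $d\ge6$, where order $\min\{k^{6/7}/\eps^{12/7},k^{34/39}/\eps^{44/39}\}$ observations are necessary. Hence the known lower bound for two-sample testing over unions of $k$ rectangles is not tight. The proof rests on an unbalanced two-colored point set in $\R^3$ in which every cuboid spanned by two points is exactly balanced.
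\end{abstract}

\section{Introduction}

Deciding whether two random vectors are independent is one of the oldest problems in statistics, and there is now a wide choice of nonparametric tests. Those based on distances or kernels (Sz\'ekely and Rizzo, 2009; Gretton et al., 2008; Heller et al., 2013) compare all pairs of observations and are usually calibrated by permutation. Another family counts observations in dyadic cells (Ma and Mao, 2019; Zhang, 2019). Gorsky and Ma (2022) brought this approach to random vectors with {\tt MultiFIT}, which applies Fisher's exact test on a cascade of cuboids. It was designed to meet two requirements: almost linear running time, and finite-sample validity without resampling.

Less is known about the power that such a test can have. Gorsky and Ma prove consistency. They also report that their method does well when the dependence lies in few cuboids and less well when it is spread over many. Berrett (2022) points out that a comparison of power needs classes of alternatives indexed by both strength and form. The available optimality theory uses smoothness classes (Berrett et al., 2021; Albert et al., 2022). For a test that works with ranks and cuboids, the natural index of form is the number $k$ of cuboids. We therefore ask how the best possible sample size depends on $k$, on the total discrepancy $\eps$, and on the dimension $d$.

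The closest earlier results concern the two-sample problem, in which one of the two variables is a binary label. On the line, Diakonikolas, Kane and Nikishkin (2015) found the sample size $k^{4/5}/\eps^{6/5}+\sqrt k/\eps^2$. For fixed $d\ge2$, Diakonikolas, Kane and Liu (2024) proved the lower bound $\min\{k^{6/7}/\eps^{8/7},k\}$. Their upper bound is $k^{6/7}/\eps^{\alpha_d}$ up to logarithms, where $\alpha_d=O(d^22^{2^{d+1}})$, and this is still the bound in use (Bun et al., 2026). They asked for the true dependence on $\eps$, and conjectured that it is a polynomial whose degree does not depend on $d$.

We give two answers. The first covers dependence that has a single sign on each cuboid. For this class we find the optimal sample size jointly in $k$ and $\eps$. The exponent of $1/\eps$ is $8/7$ in every fixed dimension $d\ge2$, and the rate changes at two critical dimensions, $\log\log k$ and $\log k$. Below the second of these, the rates are attained by a test that meets both requirements of Gorsky and Ma.

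The second answer is that the same formula is wrong when positive and negative dependence may cancel inside a cuboid. From dimension six on, a bound of the form $k^{6/7}/\eps^{a}$ requires $a\ge12/7$. Ramsey theory guarantees that two observations often span a cuboid containing a fixed share of the nearby probability. We show that all but a negligible fraction of these cuboids can contain none of the discrepancy.

Several ingredients are borrowed. Diakonikolas, Kane and Liu (2024) introduced cuboids spanned by two observations and analyzed them by the Erd\H os--Szekeres theorem. The reduction to rank tests, and the use of heavy uninformative clusters as noise, come from that paper and from Diakonikolas, Kane and Nikishkin (2015). Dyadic covers for multivariate histograms were used by Diakonikolas, Kane and Peebles (2019). Our partitions are those of a range tree (Bentley, 1980), counted as in Monier (1980), and one construction uses the suitable orders of Dushnik (1950) and Spencer (1971). Proofs not given in the text are in Supplement~\ref{sec:proofs}.

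\section{Method}

Section~\ref{sec:classes} defines the alternatives, Section~\ref{sec:test} describes the test, and Section~\ref{sec:theory} gives its level and power. Sections~\ref{sec:phase} and~\ref{sec:cancel} contain the two main results.

\subsection{Dependence carried by $k$ cuboids}\label{sec:classes}

We observe i.i.d.\ copies of $(\bX,\bY)\in\R^{D_x}\times\R^{D_y}$ with an arbitrary distribution $F$. Put
\[
d=\max(D_x,D_y),\qquad F_0=F_{\bX}\otimes F_{\bY},\qquad \Delta=F-F_0 .
\]
A \emph{cuboid} is a product of intervals, which need not be dyadic. We write a cuboid of the joint space as $A=A_x\times A_y$. Throughout, $0<\eps\le1/16$.

\begin{definition}
The class $\A(k,\eps)$ consists of all $F$ for which there are at most $k$ disjoint cuboids $A^i$ with $\sum_i|\Delta(A^i)|\ge\eps$. The subclass $\A^+(k,\eps)$ also requires the restriction of $\Delta$ to each $A^i$ to be a nonnegative or a nonpositive measure.
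\end{definition}

For example, suppose that $dF/dF_0$ is constant on the $k$ leaves of an axis-parallel decision tree. Then $F\in\A^+(k,\eps)$ whenever the total variation distance from $F$ to $F_0$ is at least $\eps/2$. The marginal distributions may be continuous, discrete or singular.

Let $n_*$ be the least sample size at which some test has level $0.05$ under every product distribution and power at least $0.9$ on all of $\A(k,\eps)$. Define $n_*^+$ in the same way for $\A^+(k,\eps)$, so that $n_*^+\le n_*$. Our rates involve
\[
\psi_t(k,\eps)=\frac k\eps\,(k\eps)^{-1/(2t+3)},\qquad\text{for example}\quad
\psi_1=\frac{k^{4/5}}{\eps^{6/5}},\quad
\psi_2=\frac{k^{6/7}}{\eps^{8/7}},\quad
\psi_3=\frac{k^{8/9}}{\eps^{10/9}} .
\]

\subsection{A multiscale test on anchored cuboids}\label{sec:test}

The test has one integer parameter $m\ge1$, with default value $2$.

\begin{enumerate}
\setcounter{enumi}{-1}
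\item {\bf Splitting.} Break ties within each coordinate at random. Let $n=2^R$ be the largest power of two such that $4n$ observations are available. Divide them into blocks of sizes $n$, $n$ and $2n$. Put
\[
\ell=\lceil20\,d\log(2n)\rceil,\qquad \Lambda=4^d\binom{R+d}{d}(7\ell)^m .
\]

\item {\bf Nested partitions.} For each \emph{type} $\br\in\mathbb N_0^{D_x}$ with $|\br|=\sum_ir_i\le R$, partition $\R^{D_x}$ by halving $r_1$ times along the first coordinate, then $r_2$ times along the second, and so on. Each cell is cut at the lower median of the first-block points that it contains, and the median point goes to the lower half. A cell of type $\br$ thus contains $2^{R-|\br|}$ of these points. Cells with $|\br|=R$ are called \emph{leaves}.

\item {\bf Anchoring.} For each partition into leaves and each $(a_1,\ldots,a_m)\in\{1,\ldots,6\ell\}^m$, form a further partition. It cuts every leaf by the axis-parallel hyperplanes through the $a_1$th, \ldots, $a_m$th second-block points in that leaf, where these exist. We call these points \emph{anchors}. Carry out Steps 1 and 2 for $\bY$ as well. A \emph{stratum} is the product of any one of the $\bX$-partitions with any one of the $\bY$-partitions.

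\item {\bf Pooling within strata.} Divide the third block into $n$ pairs. For the $i$th pair $(\bX,\bY),(\bX',\bY')$ and a cuboid $A$, let
\[
V_i(A)=\{\mathbf 1_{A_x}(\bX)-\mathbf 1_{A_x}(\bX')\}\{\mathbf 1_{A_y}(\bY)-\mathbf 1_{A_y}(\bY')\}.
\]
This equals $1$ if the pair is concordant in the $2\times2$ table $\{A_x,A_x^c\}\times\{A_y,A_y^c\}$, $-1$ if it is discordant, and $0$ otherwise. With $N_A=\sum_iV_i(A)^2$, compute for each stratum
\[
T=\sum_A\Big[\Big\{\sum_iV_i(A)\Big\}^2-N_A\Big],\qquad N=\sum_AN_A(N_A-1),
\]
where the sums run over the cuboids of the stratum.

\item {\bf Multiple testing control.} Reject independence if $T>8\lambda\sqrt N$ in some stratum, where $\lambda=\max\{2,\log(\Lambda^2/\alpha)\}$.
\end{enumerate}

Unlike {\tt MultiFIT}, this procedure pools the evidence from the tables of a stratum before correcting for multiplicity. The anchors allow it to resolve cuboids whose probability is far below $1/n$.

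\subsection{Finite-sample validity and power}\label{sec:theory}

\begin{theorem}\label{thm:level}
The test has level at most $\alpha$ for every sample size and every pair of marginal distributions. It takes $O(n\Lambda^3)$ operations. For fixed $m$, this is $n^{1+o(1)}$ whenever $d=o(\log n)$.
\end{theorem}

\begin{theorem}\label{thm:power}
Let $B=\Lambda\log(3k)\log(3/\alpha)$. There is a constant $C_m$, depending only on $m$, such that the test has power at least $0.9$ in each of the following cases.
\begin{itemize}
\item[(a)] $F\in\A(k,\eps)$ and $n\ge B^{C_m}(k/\eps+\sqrt k/\eps^2)$.
\item[(b)] Either $F\in\A^+(k,\eps)$ and $2\le t\le m$, or $F\in\A(k,\eps)$ and $d\le t\le m$; and
\[
n\ge(B\kappa)^{C_m}\big(\psi_t+\sqrt k/\eps^2\big),\qquad\text{where }\ \log\kappa=2^{\,d/2^{\max(t-3,0)}} .
\]
\end{itemize}
\end{theorem}

\subsection{Optimality and the critical dimensions}\label{sec:phase}

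Let $k\to\infty$, with $\eps$ and the dimensions allowed to vary with $k$. Write $a\lessapprox b$ if $a\le(k/\eps)^{o(1)}b$, and $a\approx b$ if this holds in both directions.

\begin{theorem}\label{thm:phase}
For any fixed $\eta>0$,
\[
n_*^+\approx
\begin{cases}
k^{4/5}/\eps^{6/5}+\sqrt k/\eps^2, & d=1,\\
k^{6/7}/\eps^{8/7}+\sqrt k/\eps^2, & 2\le d\le(1-\eta)\log_2\log k,\\
k/\eps+\sqrt k/\eps^2, & \log\log k\ll d\ll\log k,\\
k/\eps^2, & \log k\ll d\le k^{o(1)}.
\end{cases}
\]
The test with $m=2$ attains the first three rates. For fixed $d$, the upper and lower bounds differ by a power of $\log(k/\eps)$. Between the second and third regimes:
\begin{itemize}
\item[(i)] if $d\ge(1+\eta)\log_2\log k$, then $\psi_3\lessapprox n_*^+$;
\item[(ii)] if $d=O(\log\log k)$, then $n_*^+\lessapprox\psi_t+\sqrt k/\eps^2$ for some fixed $t$.
\end{itemize}
The first, third and fourth rates also hold for $n_*$.
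\end{theorem}

Estimating $F$ to accuracy $\eps$ on all unions of $k$ cuboids takes about $k/\eps^2$ observations. For fixed $\eps$, detection is therefore polynomially easier than estimation if and only if $d=O(\log\log k)$. For polynomially small $\eps$, a saving persists throughout $d\ll\log k$ and disappears when $d\gg\log k$. By (i), the range of the exponent $6/7$ is sharp to first order.

\subsection{The price of cancellation}\label{sec:cancel}

One might expect the second rate in Theorem~\ref{thm:phase} to hold for $n_*$, as the other three do. It does not.

\begin{theorem}\label{thm:cancel}
There are absolute constants $c,k_0>0$ such that, for $d\ge6$, $k\ge k_0$ and $1/k\le\eps\le1/16$,
\[
n_*\ge c\,\min\Big\{\frac{k^{6/7}}{\eps^{12/7}},\ \frac{k^{34/39}}{\eps^{44/39}}\Big\}.
\]
In particular, for fixed $d\ge6$ and $\eps=k^{-\gamma}$ with $0<\gamma<29/68$, the ratio $n_*/n_*^+$ grows at least as a positive power of $k$.
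\end{theorem}

In all our lower bounds $\bY$ is a fair binary label, so they apply to the two-sample problem. Taking $\gamma$ small shows that the polynomial conjectured by Diakonikolas, Kane and Liu (2024), if it exists, has degree at least $12/7$.

\emph{Sketch of Proof for Theorem~\ref{thm:cancel}}: We place about $k$ light clusters among about $n$ uninformative clusters. The latter create fluctuations of order $\sqrt n$ in the count of any small rank pattern. Each light cluster receives $u\ll1$ observations on average and has relative discrepancy $\delta$. It is built so that three observations from it reveal nothing. For one-signed dependence, four observations then give a signal of order $\delta^4$, and the equation $ku^4\delta^4=\sqrt n$ with $ku\delta=n\eps$ yields $\psi_2$. The lattice of Section~\ref{sec:triangle} lowers this signal to $\delta^6$, which yields the first term of the theorem. The second term comes from clusters that receive five observations.

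\subsection{Practical considerations}

The constants in Steps 2 and 4 are chosen for the proofs and are conservative. We make no claim about performance at moderate sample sizes. In the fourth regime of Theorem~\ref{thm:phase} the upper bound uses an exhaustive search, and we do not claim an efficient algorithm there.

\section{Examples of hidden dependence}

The following two constructions drive the lower bounds. In both, $\bY$ is a scalar label $Y\in\{-1,1\}$.

\subsection{Example 1: Reflected orders}\label{sec:reflect}

Let $Z\in(0,1)^d$ have continuously distributed coordinates, and let $w(Z)\in\{-1,1\}$. Draw a fair sign $\zeta$ once. For each observation draw $Z$ and independent fair signs $s_1,\ldots,s_d$, and set
\begin{equation}\label{eq:reflect}
\bX=(s_1Z_1,\ldots,s_dZ_d),\qquad Y=\zeta\,w(Z)\,s_1\cdots s_d .
\end{equation}
Given $\zeta$, we have $\E Y=0$, and $|\E(Y;\bX\in O)|=2^{-d}\delta$ on every orthant $O$, where $\delta=|\E w(Z)|$.

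The \emph{pattern} of a sample is the list of its $d$ coordinatewise rankings. The observation with the smallest $Z_i$ has the same rank in $X_i$ whatever its sign $s_i$. Its label is therefore a fair coin, independent of the pattern and of all other labels. Call an observation \emph{exposed} if it has the smallest $Z_i$ for no $i$. Only exposed labels can be informative. Since $\zeta$ is unknown, at least two are needed.

A family of linear orders on a set is \emph{$t$-suitable} if, among any $t$ elements, each comes first in some order. If the coordinates of $Z$ come from such a family, then among $t+1$ distinct elements at most one is exposed. To see this, take two of them, $a$ and $b$. In some order $a$ precedes all the others except possibly $b$, so $a$ or $b$ comes first. Two opposite orders and $w\equiv1$ give a version of the planar example of Diakonikolas, Kane and Liu (2024). For larger fixed $t$, order $\log\log M$ orders suffice on $M$ elements. This is the source of the first critical dimension.

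\subsection{Example 2: A subdivided triangle}\label{sec:triangle}

For an integer $L\ge2$, let
\[
\mathcal T_L=\{a\in\mathbb N_0^3:\ a_1+a_2+a_3\in\{L-2,L-1\}\},
\]
with $w(a)=1$ if the sum is $L-1$ and $w(a)=-1$ otherwise. These points index the upward and downward cells of a triangle cut into $L^2$ congruent triangles. Thus $|\mathcal T_L|=L^2$ and $\sum_aw(a)=L$.

For $i=1,2,3$, order the points lexicographically by
\[
(a_i,\ a_{i+1}-a_{i+2}),
\]
with indices taken modulo $3$. This pair determines the parity of the sum and hence the point, so each order is total.

\begin{lemma}\label{lem:triangle}
For distinct $a,b\in\mathcal T_L$:
\begin{itemize}
\item[(i)] the three orders do not all agree on $a$ and $b$;
\item[(ii)] the sum of $w$ over the points lying strictly between $a$ and $b$ in all three orders is zero.
\end{itemize}
\end{lemma}

\begin{proof}
The comparison of $b$ with $a$ in order $i$ depends only on $v=b-a$. It is given by $\sigma_i(v)$, the sign of $v_i$, or of $v_{i+1}-v_{i+2}$ if $v_i=0$. Note that $|v_1+v_2+v_3|\le1$.

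If $\sigma(v)=(+,+,+)$, then $v\ge0$, so $v$ is a unit vector $e_i$. But $\sigma_{i+1}(e_i)=-$. This proves (i).

Next we claim that, for nonzero integer $v$ with $|v_1+v_2+v_3|\le1$,
\begin{equation}\label{eq:cone}
\sigma(v)=(-,+,+)\iff v_2\ge0\ \text{ and }\ v_3\ge1 .
\end{equation}
The left side gives $v_1\le0\le v_2$ and $v_3\ge0$. If $v_3=0$, then $\sigma_3=+$ would require $v_1>v_2$, which is false. Conversely, the right side gives $\sigma_3=+$ and $v_1\le1-v_2-v_3\le0$. Then $v_3-v_1>0$, so $\sigma_2=+$. Finally, $v_1=0$ only for $v=(0,0,1)$, where $v_2-v_3<0$. So $\sigma_1=-$.

By (i), cyclic symmetry and exchanging $a$ with $b$, we may assume that $\sigma(b-a)=(-,+,+)$. By \eqref{eq:cone}, an integer point $z$ with sum $L-2$ or $L-1$ lies strictly between $a$ and $b$ exactly when
\[
a_2\le z_2\le b_2,\qquad a_3<z_3<b_3 .
\]
Such a point has each $z_i$ between $a_i$ and $b_i$, so it belongs to $\mathcal T_L$. The conditions do not involve $z_1$. Hence every admissible $(z_2,z_3)$ contributes one point of each sign.
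\end{proof}

To obtain a continuous distribution, let $\rho(a)\in\{0,\ldots,L^2-1\}^3$ be the vector of ranks of $a$. Replace $a$ by the segment $\{\rho(a)+(\theta,\theta,\theta)\}/L^2$, $0<\theta<1$, carrying uniform mass $L^{-2}$ and the sign $w(a)$. Call the resulting probability measure $\mu$, and put $\nu=w\mu$. Let $\Phi(x,y)$ be the $\nu$-measure of the open cuboid with opposite corners $x$ and $y$.

If $x$ and $y$ lie on different segments, then by (i) this cuboid misses both of those segments. Every other segment is wholly inside or wholly outside it. By (ii),
\begin{equation}\label{eq:null}
\Phi(x,y)=0\ \text{ on different segments},\qquad |\Phi(x,y)|\le L^{-2}\ \text{ on the same segment}.
\end{equation}
So the total discrepancy is $\delta=1/L$, while $\iint\Phi^2\,d\mu\,d\mu\le\delta^6$. We will apply \eqref{eq:reflect} in six dimensions to
\begin{equation}\label{eq:double}
Z=(z_1,z_2,z_3,1-z_1,1-z_2,1-z_3),\qquad z\sim\mu .
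\end{equation}

\section{Conclusion}

For dependence with one sign on each of $k$ cuboids, we have found the optimal sample size without assumptions on the marginal distributions. In the three regimes with $d\ll\log k$, finite-sample validity without resampling and almost linear time together cost only a subpolynomial factor. Cancellation inside the cuboids has a polynomial cost, already in dimension six.

We have not determined $n_*$ for fixed $d\ge3$. For $d\ge6$ it lies between the bound of Theorem~\ref{thm:cancel} and $\psi_d+\sqrt k/\eps^2$, up to logarithms. The conjecture of a dimension-free degree in $1/\eps$ is proved here for $\A^+$, and is not settled for $\A$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. \emph{Ann. Statist.} 50.

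Bentley, J. L. (1980). Multidimensional divide-and-conquer. \emph{Comm. ACM} 23.

Berrett, T. B. (2022). Discussion of `Multiscale Fisher's independence test for multivariate dependence'. arXiv:2205.00992.

Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} 49.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20.

Bun, M., Desai, R. and Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Diakonikolas, I., Kane, D. M. and Liu, S. (2024). Testing closeness of multivariate distributions via Ramsey theory. \emph{STOC}. arXiv:2311.13154.

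Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. \emph{FOCS}.

Diakonikolas, I., Kane, D. M. and Peebles, J. (2019). Testing identity of multidimensional histograms. \emph{COLT}.

Dushnik, B. (1950). Concerning a certain set of arrangements. \emph{Proc. Amer. Math. Soc.} 1.

Erd\H os, P. and Szekeres, G. (1935). A combinatorial problem in geometry. \emph{Compositio Math.} 2.

Gorsky, S. and Ma, L. (2022). Multiscale Fisher's independence test for multivariate dependence. \emph{Biometrika} 109. arXiv:1806.06777.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Sch\"olkopf, B. and Smola, A. (2008). A kernel statistical test of independence. \emph{Adv. Neural Inf. Process. Syst.} 20.

Heller, R., Heller, Y. and Gorfine, M. (2013). A consistent multivariate test of association based on ranks of distances. \emph{Biometrika} 100.

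Kleitman, D. J. and Spencer, J. (1973). Families of $k$-independent sets. \emph{Discrete Math.} 6.

Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. \emph{J. Amer. Statist. Assoc.} 114.

Monier, L. (1980). Combinatorial solutions of multidimensional divide-and-conquer recurrences. \emph{J. Algorithms} 1.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54.

Spencer, J. (1971). Minimal scrambling sets of simple orders. \emph{Acta Math. Acad. Sci. Hungar.} 22.

Sz\'ekely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. \emph{Ann. Appl. Stat.} 3.

Zhang, K. (2019). BET on independence. \emph{J. Amer. Statist. Assoc.} 114.

\endgroup

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
\section{Technical proofs}\label{sec:proofs}

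We prove the upper bounds first and then the lower bounds. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Level and power}

Random tie-breaking amounts to applying the randomized probability integral transform to each coordinate. This preserves independence and both classes of alternatives, because the inverse transform is monotone in each coordinate. In this subsection we may therefore assume that every coordinate is continuously distributed.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:level}:}
Condition on the first two blocks and fix a stratum. Regard $V_i$ as a vector indexed by its cuboids, so that $T=\sum_{i\ne j}\langle V_i,V_j\rangle$. Each $V_i$ has at most four nonzero entries. Hence
\begin{equation}\label{eq:cs}
\langle V_i,f\rangle^2\le4\sum_AV_i(A)^2f(A)^2\qquad\text{for every vector }f .
\end{equation}
Under independence, exchanging $\bY$ and $\bY'$ in pair $i$ preserves the distribution of the data, changes $V_i$ to $-V_i$, and leaves $N$ unchanged. We may therefore replace $T$ by $\sum_{i\ne j}\xi_i\xi_j\langle V_i,V_j\rangle$ with independent fair signs $\xi_i$. Given the $V_i$, this has variance $2\sum_{i\ne j}\langle V_i,V_j\rangle^2\le8N$.

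Bonami's (1970) inequality states that a polynomial $P$ of degree two in fair signs satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$. Taking $q=\lambda$ and applying Markov's inequality gives
\[
\Pr(T>8\lambda\sqrt N)\le8^{-\lambda/2}\le e^{-\lambda}\le\alpha/\Lambda^2 .
\]
There are at most $\Lambda^2$ strata, so the level is at most $\alpha$.

Only $O(n)$ cuboids of a stratum contribute to $T$ and $N$. They can be found and tallied by sorting in $O(n\Lambda)$ operations. Finally, $\log\binom{R+d}{d}\le d\log\{e(R+d)/d\}=o(R)$ when $d=o(R)$. \qed

\begin{lemma}\label{lem:stratum}
For a fixed stratum, put $s=n^2\sum_A\Delta(A)^2$ and $v=n^2\sum_AF_0(A)^2$. If $n\ge2$ and $s\ge C\lambda^2(1+\sqrt v)$, then $T>8\lambda\sqrt N$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
We have $\E V_i=2\Delta$, so $\E T\ge2s$. Also $q_A=\E V_i(A)^2\le2F(A)+2F_0(A)$. Thus $Q=n^2\sum_Aq_A^2$ satisfies $\E N\le Q$ and $\sqrt Q\le4\sqrt v+2\sqrt s$. By the variance formula for $U$-statistics and \eqref{eq:cs},
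\[
\operatorname{Var}T\le2n^2\E\langle V_1,V_2\rangle^2+4n^3\E\langle V_1,2\Delta\rangle^2\le8Q+64s\sqrt Q .
\]
For large $C$, the ratio $\lambda\sqrt Q/s$ is as small as we like. Chebyshev's inequality then gives $T>s$, and Markov's inequality gives $8\lambda\sqrt N\le80\lambda\sqrt Q<s$, each with probability at least $0.99$.
\end{proof}

\begin{lemma}\label{lem:tree}
The following hold for the partitions of Step 1, for both $\bX$ and $\bY$.
\begin{itemize}
\item[(i)] Every cuboid is a disjoint union of at most $\Lambda$ cuboids, each of which is a cell or a subset of a leaf.
\item[(ii)] Let $n\ge4d+2$. With probability at least $0.98$, every cell of type $\br$ has probability at most $\ell2^{-|\br|}$, and every leaf contains at most $6\ell$ second-block points.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $S$ be the cuboid, and start from the whole space. Whenever a cell meets $S$, is not contained in $S$ and is not a leaf, halve it along the first coordinate in which its side is not contained in that of $S$. Along any lineage these coordinates are nondecreasing, so every cell produced belongs to Step 1.

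Fix a type and the sides in coordinates before $i$. These determine the intervals available in coordinate $i$. At each depth, at most two of them meet the side of $S$ without being contained in it, and these have four children. So at most $4^d$ cells of each type are produced, and there are at most $\binom{R+d}{d}$ types. Intersect the final cells with $S$.

(ii) A leaf is determined by at most $2d$ first-block points and contains exactly one such point. A union bound over the indices of these points shows that the chance of some leaf having probability above $\ell/n$ is at most
\[
2(n+1)^{2d+1}\exp\{-\ell(n-2d-1)/n\}\le0.01 .
\]
A cell of type $\br$ is a union of $2^{R-|\br|}$ leaves, which gives the first claim. Given that claim, a leaf receives more than $6\ell$ second-block points with probability at most $2^{-6\ell}$, by Chernoff's bound. There are at most $2(n+1)^{2d}$ leaves.
\end{proof}

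\begin{lemma}\label{lem:ramsey}
For $t\ge2$ there is $M>t$ with $\log M=O_t(d+\log\kappa)$ such that the following holds. Among any $M$ points of $\R^d$ without ties, one lies in the bounding cuboid of $t$ others.
\end{lemma}

\begin{proof}
Erd\H os and Szekeres (1935) showed that any $h^2+1$ distinct numbers contain a monotone subsequence of length $h+1$. By repeated use of this fact, for any $s\ge1$ orders on $2^{2^{s-1}}+1$ points, some point lies between the same two others in every order. This settles $t=2$.

Let $f(t,s)$ be the least number of points that forces the following for any $s$ orders: there are a point $z$ and at most $t$ others such that, in each order, one of those others precedes $z$. Then $f(2,s)\le2^{2^s}+1$. We claim that
\[
f(t+1,s)\le2^{s+1}f(t,\lfloor s/2\rfloor)+1 .
\]
In each pair of points, one precedes the other in at least half of the orders. So some point $x$ does this to at least half of the other points. For $f(t,\lfloor s/2\rfloor)$ of them, the set of orders concerned is the same. Apply the definition of $f$ to those points and the remaining orders, and add $x$. This proves the claim.

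Now start from the $2d$ orders given by the coordinates and their reversals, and use the claim $t-2$ times. At most $d/2^{t-3}$ orders remain.
\end{proof}

For anchors $x^1,\ldots,x^t$, define their \emph{witness} to be the point whose $i$th coordinate is that of $x^{\min(i,t)}$.

\begin{lemma}\label{lem:anchor}
Let $S\subset G$ be cuboids of dimension at most $d$. Let $\pi$ be a finite measure on $G$ with atomless coordinate projections, and let $\nu$ be a signed measure with $|\nu|\le\pi$ and $|\nu(S)|\ge\tau>0$. Suppose either that $t\ge2$ and $\nu$ has one sign on $S$, or that $t\ge d$.

Then there are $H=(2^d\kappa)^{O_t(1)}$ and measures $\pi_1,\ldots,\pi_t\le\pi$, each of mass at least $\tau/H$, with the following property. Draw anchors independently from the normalized $\pi_j$. With probability at least $1/H$, their witness lies in $S$, and one of the cells $S'$ into which they cut $G$ has $|\nu(S')|\ge\tau/H$. In the first case, $S'\subset S$ up to a null set.
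\end{lemma}

\begin{proof}
In the first case, let every $\pi_j$ be the restriction of $|\nu|$ to $S$. By Lemma~\ref{lem:ramsey} and exchangeability, a further independent point falls in the bounding cuboid of the anchors with probability at least $p=M^{-t-1}$. So with probability at least $p/2$, this cuboid has $|\nu|$-mass at least $p\tau/2$. It lies in $S$ and is a union of at most $t^d$ cells.

In the second case, inclusion--exclusion gives a corner $b$ of $S$ with $|\nu\{z\le b\}|\ge2^{-d}\tau$. Since $\pi(S)\ge\tau$, the $i$th side of $S$ contains an interval $J_i$ with endpoint $b_i$ such that $\pi\{z_i\in J_i\}=\tau/(2^{d+1}d)$. Let $\pi_i$ be the restriction of $\pi$ to this slab, and use $\pi_1$ for any spare anchors. The witness $b'$ lies in $S$. The sets $\{z\le b\}$ and $\{z\le b'\}$ differ only within the slabs, so $|\nu\{z\le b'\}|\ge2^{-d-1}\tau$. The set $G\cap\{z\le b'\}$ is a union of at most $t^d$ cells.
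\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:power}:}
In this proof $\gtrsim$ hides a factor $B^{O_m(1)}$ in case (a) and $(B\kappa)^{O_m(1)}$ in case (b). By Lemma~\ref{lem:stratum}, it suffices to find, with probability $0.95$ over the first two blocks, a stratum in which $s/(1+\sqrt v)$ exceeds any prescribed factor of this kind. Fix a first block for which the probability bounds of Lemma~\ref{lem:tree}(ii) hold.

Sort the cuboids in the definition of the alternative by decreasing $|\Delta|$. For some $k'\le k$, each of the first $k'$ has $|\Delta|\ge\eps/\{k'(1+\log k)\}$. Decompose both factors of each by Lemma~\ref{lem:tree}(i), and keep the product piece with the largest $|\Delta|$. Group the pieces by their types, and by whether each factor is a cell or a subset of a leaf. The largest group consists of $h\le k$ disjoint cuboids $A^i$ with
\[
|\Delta(A^i)|\ge\tau,\qquad h\tau\gtrsim\eps .
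\]
Either all the $A^i_x$ are cells of one partition, or all are subsets of leaves of one partition. In the latter case we call the $\bX$ side \emph{short}, and likewise for $\bY$. Let $e\in\{0,1,2\}$ be the number of short sides.

\emph{No short side.} The $A^i$ belong to one stratum, with types $\br,\br'$, and $2^{|\br|+|\br'|}\ge h$. Every cuboid of this stratum has $F_0(A)\le\ell^2/h$. So $v\le n^2\ell^2/h$, while $s\ge n^2h\tau^2\gtrsim n^2\eps^2/h$. Since $n\ge\sqrt k$, we get $s/(1+\sqrt v)\gtrsim n\eps^2/\sqrt k$, which suffices.

\emph{At least one short side.} Put $u=n\tau$, so that $hu\gtrsim n\eps$ and $u\gtrsim n\eps/k$. The product of a leaf with the whole of the other space has $(F+F_0)$-mass at most $2\ell/n$. Hence $u\le2\ell$, and on a short side at most $2\ell/u$ of the $A^i$ share a leaf. In case (a), the inequality $u\le2\ell$ contradicts the assumption on $n$, and the proof is complete.

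In case (b), divide the second block into $2t$ groups of nearly equal size. From each take the first $\mathrm{Poisson}\{n/(4t)\}$ observations, padding with fresh ones if necessary. With probability $0.99$ no padding is needed. The $\bX$-values of $t$ groups and the $\bY$-values of the other $t$ groups form independent Poisson processes.

Fix $i$. If the $\bX$ side is short, apply Lemma~\ref{lem:anchor} in the leaf containing $A^i_x$, with $\pi=F_{\bX}$ and $\nu=\Delta(\cdot\times A^i_y)$. By thinning, the $j$th process contains a Poisson process of intensity $n\pi_j/(4t)$. This is nonempty with probability $\gtrsim\min(u,1)\gtrsim u$. So with probability $\gtrsim u^t$ we obtain anchors and a cell $S'$ as in the lemma. If the $\bX$ side is not short, put $S'=A^i_x$. If the $\bY$ side is short, repeat the argument with $\pi=F_{\bY}$ and $\nu=\Delta(S'\times\cdot)$. In the one-signed case this measure has one sign on $A^i_y$, because $S'\subset A^i_x$.

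Let $E_i$ be the event that on each short side there are anchors in the leaf of $A^i$, with witness in the corresponding factor of $A^i$, such that one of the resulting cuboids has $|\Delta|\ge\tau/H^2$. We have shown that $\Pr(E_i)\gtrsim u^{te}$. The event depends only on the Poisson points in those leaves. So it is independent of all but $4\ell/u$ of the events $E_j$, and
\[
\operatorname{Var}\sum_i\mathbf 1_{E_i}\le(4\ell/u)\,\E\sum_i\mathbf 1_{E_i}.
\]
By Chebyshev's inequality, $\gtrsim hu^{te}$ of the events occur with probability $0.99$, provided that $hu^{te+1}$ is large enough. Since $u\le2\ell$, it suffices that $hu^{te+2}$ be large enough, which we verify below.

By Lemma~\ref{lem:tree}(ii), all these anchors are available in Step 2, with indices repeated if $t<m$. Some one stratum therefore accounts for a fraction $\Lambda^{-2}$ of the events that occur. The corresponding cuboids of this stratum are distinct. Indeed, each determines its anchors and so its witness on a short side, and equals the factor of $A^i$ on any other side; this identifies $i$, since the $A^i$ are disjoint. It follows that
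\[
s\gtrsim hu^{te+2}\gtrsim n\eps\,(n\eps/k)^{te+1}.
\]
If $e=1$, then $v\le n\ell$, and the right side equals $\sqrt n\,(n/\psi_t)^{t+3/2}$. If $e=2$, then $v\le\ell^2$, and the right side equals
\[
\big(n\eps/k^{1-1/(2t+2)}\big)^{2t+2}\ge(n/\psi_t)^{2t+2}.
\]
In both cases, $hu^{te+2}$ and $s/(1+\sqrt v)$ are as large as required when $C_m$ is large. \qed

\subsection{Lower bounds}

By symmetry, and by adding constant coordinates, it is enough to treat $\bX\in\R^{d'}$ for any $d'\le d$, and $Y\in\{-1,1\}$. When $\E Y=0$, we have $\Delta(S\times\{y\})=y\,\E(Y;\bX\in S)/2$. The first lemma adapts the second-moment argument of Paninski (2008).

\begin{lemma}\label{lem:parity}
Let $1\le r\le d$ and $K=\lfloor k/2^{r+1}\rfloor\ge1$. Then
\[
n_*^+\ge c\,\eps^{-2}\Big[K\min\Big\{K,\binom dr\Big\}\Big]^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $X_i=2j+z_i$, where $j$ is uniform on $\{1,\ldots,K\}$ and $z$ is uniform on $\{0,1\}^d$. Under the null, $Y$ is an independent fair sign. For the alternative, draw independent fair signs $\zeta_j$ and uniform $r$-subsets $I_j$, and set $\E(Y\mid\bX)=\eps\zeta_j\prod_{i\in I_j}(-1)^{z_i}$. Every such distribution is in $\A^+(k,\eps)$.

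With $\mathrm{Poisson}(2n)$ observations, the second moment of the likelihood ratio under the null is
\[
\Big[1+\{\cosh(2n\eps^2/K)-1\}\Big/\binom dr\Big]^K .
\]
This is at most $1.01$ when $n$ is below the stated bound, so the total variation distance is at most $0.05$. The Poisson sample has at least $n$ members with probability at least $0.8$. Hence no test on $n$ observations has level $0.05$ and power $0.9$.
\end{proof}

Now consider \eqref{eq:reflect}. We allow the distribution of $(Z,w)$ to be drawn, along with $\zeta$, from a finite family with a common value of $\delta$. Let $P_j$ be the resulting law of the pattern and labels of $j$ observations. Let $P_j^0$ be the same law with the labels replaced by independent fair signs, and put $\beta_j=\|P_j-P_j^0\|_1$.

By Section~\ref{sec:reflect}, $P_j$ can be generated from the pattern of the $Z$'s and the values $\zeta w(Z)$ at the exposed points: draw the signs $s_i$, and give the other points fresh fair labels. The same procedure produces $P_j^0$ when those values are replaced by fair signs. Products of an odd number of the values have mean zero given the pattern, because of $\zeta$. Expanding in characters therefore gives
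\begin{equation}\label{eq:beta}
\beta_j\le\sum_{\omega}\sum_I\Big|\E\Big\{\prod_{i\in I}w(Z^i);\ Z^1,\ldots,Z^j\text{ have pattern }\omega\Big\}\Big| ,
\end{equation}
where $I$ runs over the nonempty sets of even size whose members are exposed in $\omega$.

\begin{lemma}\label{lem:hide}
There are absolute constants $c_0,n_0>0$ with the following property. Let $K=\lfloor k/2^{d+2}\rfloor$ and $u=32n\eps/(K\delta)$. Suppose that $n,K\ge n_0$, $\eps\le\delta/8$, $u\le1$ and
\begin{equation}\label{eq:hide}
\frac{K^2}{n}\sum_{j\ge0}\frac{(2u^2)^j}{j!}\min\{\beta_j,(j!)^d\beta_j^2\}\le c_0 .
\end{equation}
Then $n_*>n$. If $w\equiv1$, then also $n_*^+>n$.
\end{lemma}

\begin{proof}
\emph{The priors.} Take $J=4n+K$ cubes $(3i-1,3i+1)^d$, $1\le i\le J$. Independently for each cube, declare it \emph{light} with probability $K/J$ and \emph{heavy} otherwise. A light cube has weight $u$ and carries an independent translated copy of \eqref{eq:reflect}. A heavy cube has weight $1$ and independent fair labels. Its $\bX$-distribution is uniform with probability $1/2$, and is otherwise generated as for a light cube. Normalizing by the total weight $W$ gives a random alternative. The null is the same with independent fair labels everywhere.

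For large $n_0$, with probability $0.99$ there are between $K/2$ and $2K$ light cubes and between $2n$ and $8n$ heavy ones. Since $Ku\le4n$, we then have $2n\le W\le16n$. The orthants of the light cubes, crossed with the two labels, are at most $k$ cuboids. Their total discrepancy is at least $Ku\delta/(2W)\ge\eps$. So the alternative is in $\A(k,\eps)$, and in $\A^+(k,\eps)$ if $w\equiv1$.

\emph{Tests based on patterns.} Draw $\mathrm{Poisson}(W)$ observations. Reveal for each cube the number $j$ of its observations, their pattern and their labels. These reports are i.i.d.\ across cubes. Given $j$, a heavy cube has law $(P_j^0+U_j)/2$, where $U_j$ is uniform on the $2^j(j!)^d$ outcomes. Since $P_j\le2^jP_j^0$, summing over outcomes gives
\[
\sum\frac{(P_j-P_j^0)^2}{(P_j^0+U_j)/2}\le2^{j+1}\min\{\beta_j,(j!)^d\beta_j^2\}.
\]
Bounding the null law from below by its heavy component, the $\chi^2$-divergence for one cube is at most
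\[
\frac{(K/J)^2}{4n/J}\sum_j\frac{(u^j/j!)^2}{e^{-1}/j!}\,2^{j+1}\min\{\beta_j,(j!)^d\beta_j^2\}\le\frac{2c_0}{J}.
\]
For small $c_0$, the two laws of all the reports are thus within $0.01$ in total variation. With probability $0.98$ there are at least $n$ observations. The pattern and labels of $n$ of them, in random order, can be generated from the reports. So for any test based on the pattern and labels of $n$ observations, the average rejection probabilities under the two priors differ by at most $0.1$.

\emph{General tests.} Let $\varphi$ be any test on $n$ observations. Color each set of $nd$ positive integers by the table of values of $\varphi$, rounded to $0.01$, over all labelings and all arrangements of these integers as coordinates. There are finitely many colors. By Ramsey's theorem, there is an infinite set $\mathcal H$ whose $nd$-subsets all have the same color.

The priors have finite support. Round each coordinate down to a multiple of $1/Q$, with the integer $Q$ so large that ties among $n$ observations have probability below $0.01$. Map the rounded values increasingly into $\mathcal H$, placing the range of each coordinate below that of the next. This preserves independence, and it preserves the discrepancies and signs on the orthants. On the transformed data without ties, $\varphi$ is within $0.01$ of a function of the pattern and labels. Hence $\varphi$ cannot have level $0.05$ and power $0.9$.
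\end{proof}

The next lemma is known (Spencer, 1971; Kleitman and Spencer, 1973). We include its short proof.

\begin{lemma}\label{lem:suitable}
A set of $2^b\ge t$ elements has a $t$-suitable family of $d$ orders in each of these cases: $d=t\le2$; $t=3$ and $\binom{d-1}{\lfloor d/2\rfloor-1}\ge b$; and $d\ge t2^t\log(2b)$.
\end{lemma}

\begin{proof}
In the first case take one order, or two opposite orders. Otherwise identify the set with $\{0,1\}^b$ and choose a binary $d\times b$ matrix. Order $i$ is the lexicographic order after adding row $i$ modulo $2$. An element $a$ precedes $t-1$ given others if row $i$ agrees with $a$ at the positions where they first differ from $a$. So it suffices that any $t-1$ columns show all binary patterns.

For $t=3$, take as columns the indicators of distinct $\lfloor d/2\rfloor$-subsets containing $1$. In general, a uniformly random matrix fails with probability at most $(2b)^{t-1}\exp(-d2^{1-t})<1$.
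\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:phase}:}
\emph{Upper bounds.} All the sample sizes concerned have $\log n$ of order $\log(k/\eps)$. For $d=o(\log k)$ and fixed $m$ we therefore have $B=(k/\eps)^{o(1)}$, and $B$ is polylogarithmic for fixed $d$. The first rate is Theorem~\ref{thm:power}(b) with $t=1$. The second is the same with $t=2$, since $\log\kappa=2^d\le(\log k)^{1-\eta}$. For (ii), choose a fixed $t=m$ so large that $\log\kappa\le\sqrt{\log k}$. The third rate is Theorem~\ref{thm:power}(a).

For the fourth, unions of $k$ cuboids have VC dimension $V=O\{kd\log(2k)\}$ (Blumer et al., 1989). With probability $0.99$, an empirical measure on $n$ points is uniformly accurate on this class to within $C\sqrt{V/n}$ (Devroye and Lugosi, 2001). Estimate $F$ from the data, and $F_0$ from pairs $(\bX,\bY')$ formed from different observations. Under any alternative in $\A(k,\eps)$, some union has $|\Delta|\ge\eps/2$. So $O(V/\eps^2)$ observations suffice.

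\emph{Lower bounds.} Lemma~\ref{lem:parity} with $r=1$ gives $n_*^+\ge c\sqrt k/\eps^2$. If $d\gg\log k$, take $r=\lceil\log k/\log(d/\log k)\rceil$. Then $2^r=k^{o(1)}$ and $\binom dr\ge(d/r)^r\ge k$, which gives the fourth rate.

Let $b=\lceil3\log_2k\rceil$, and suppose that $d'\le d$ orders on $2^b$ elements are $t$-suitable, with $2^{d'}=k^{o(1)}$. Choose an element uniformly. Let $Z_i$ be its rank in order $i$, counted from $0$, plus an independent uniform variable, divided by $2^b$. Take $w\equiv1$, so that $\delta=1$.

Among $j\le t+1$ distinct elements at most one is exposed. Conditionally on distinctness, the two laws defining $\beta_j$ thus agree, and $\beta_j\le j^22^{-b}$. For larger $j$ use $\beta_j\le2$. With $K=\lfloor k/2^{d'+2}\rfloor$, the left side of \eqref{eq:hide} is at most
\[
C/k+CK^2u^{2t+4}/n,\qquad u=32n\eps/K .
\]
Lemma~\ref{lem:hide} gives $n_*^+\ge c\min\{K/\eps,\psi_t(K,\eps)\}$, with $c$ independent of $t$. If $K\eps\ge1$, the minimum is $\psi_t(K,\eps)$. If $K\eps<1$, then $\psi_t(K,\eps)\le\sqrt k/\eps^2$. In either case
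\[
n_*^+\ge c\,2^{-d'}\psi_t(k,\eps).
\]

Now apply Lemma~\ref{lem:suitable}. The choices $d'=t=1$ and $d'=t=2$ give the first two rates. The choice $t=3$ and $d'=\lceil(1+\eta)\log_2\log k\rceil$ gives (i). If $d\gg\log\log k$, take $d'=\min\{d,\lceil(\log\log k)^2\rceil\}$. Then we may let $t\to\infty$, so that $\psi_t\ge k^{1-o(1)}/\eps$. This gives the third rate. \qed

\medskip
For the last theorem, use \eqref{eq:reflect} and \eqref{eq:double}. First apply to $(\mu,w)$ one of the $48$ symmetries of the unit cube, chosen uniformly and drawn once, along with $\zeta$.

\begin{lemma}\label{lem:beta}
For this construction, $\delta=1/L$, $\beta_j=0$ for $j\le3$, $\beta_4\le C\delta^6$ and $\beta_5\le C\delta^2$.
\end{lemma}

\begin{proof}
We use \eqref{eq:beta}. A point is exposed exactly when it is neither smallest nor largest in any of the three coordinates of $z$. So for $j\ge2$ at most $j-2$ points are exposed, and $\beta_j=0$ for $j\le3$.

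\emph{Four points.} If $z$ and $z'$ are exposed, they lie in the cuboid spanned by the other two points $x$ and $y$. The pattern is then determined by the sign vectors $\sigma$ of $y-x$ and $\sigma'$ of $z'-z$. Let $\gamma(\sigma,\sigma')$ be the expectation of $w(z)w(z')$ on this pattern, before the random symmetry is applied. By \eqref{eq:null},
\[
0\le\sum_{\sigma'}\gamma(\sigma,\sigma')=\E\{\Phi(x,y)^2;\ \operatorname{sign}(y-x)=\sigma\}\le L^{-6}.
\]
When $\sigma'=\sigma$, the points $x,z,z',y$ form a monotone chain. Integrating out $z$ gives $\Phi(x,z')$, which vanishes unless $x$ and $z'$ lie on one segment. In that case $\sigma=\pm(+,+,+)$, and Lemma~\ref{lem:triangle}(i) puts $y$ on the same segment. Three points share a segment with probability $L^{-4}$, so $|\gamma(\sigma,\sigma)|\le L^{-6}$.

After averaging over the symmetries of the cube, $\gamma(\sigma,\sigma')$ becomes a number $\gamma_h$ that depends only on the Hamming distance $h$ between $\sigma$ and $\sigma'$. Exchanging $z$ and $z'$ shows that $\gamma_h=\gamma_{3-h}$. The two bounds above become $|2\gamma_0+6\gamma_1|\le L^{-6}$ and $|\gamma_0|\le L^{-6}$. Hence every $|\gamma_h|$ is at most $L^{-6}$.

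\emph{Five points.} At most three points are exposed, so only pairs $\{z,z'\}$ contribute. Fix the other three points. The pattern then restricts $z$ and $z'$ to cuboids $S$ and $S'$, and prescribes the sign vector $\sigma'$ of $z'-z$. So it suffices to prove
\begin{equation}\label{eq:five}
\Big|\int_Sg\,d\nu\Big|\le CL^{-2},\qquad g(z)=\nu\{z'\in S':\operatorname{sign}(z'-z)=\sigma'\}.
\end{equation}
This statement is invariant under the symmetries of the cube.

Call the union of the segments with a given value of $a_i$ a \emph{layer}. It is the intersection of the support with a slab in coordinate $i$, and it has at most $2L$ segments. These are indexed by $a_{i+1}-a_{i+2}$, which runs through consecutive integers, and $w$ alternates along the index. Order $i$ follows the index. The other two lattice coordinates are monotone in the index and take each value at most twice. Hence each face of a cuboid cuts the layer at a threshold of the index, with at most two exceptional segments. The intersection of any cuboid with a layer therefore has $\nu$-measure $O(L^{-2})$ in absolute value.

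Summing over layers gives $|g|\le C/L$. Moving $z$ one coordinate at a time shows that $g$ changes by $O(L^{-2})$ between the segments of $a$ and $a+e_1$. Pair each negative point $a$ with the positive point $a+e_1$, which leaves $L$ points unpaired. Each pair wholly inside $S$ contributes $O(L^{-4})$ to the integral, and there are fewer than $L^2$ pairs. Only $O(L)$ other segments meet $S$, since each is unpaired or lies within one layer of a face of $S$. Each of them contributes $O(L^{-3})$. This proves \eqref{eq:five}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:cancel}:}
Let $n$ be the integer part of the stated bound. Put $K=\lfloor k/256\rfloor$ and $y=32n\eps/K$. The second term of the bound equals $(k/\eps)(k\eps)^{-5/39}\le k/\eps$, so $y\le1/32$ for small $c$. Let
\[
\delta_0=\max(8\eps,y^{1/5})\le1/2,\qquad L=\lfloor1/\delta_0\rfloor\ge2 .
\]
Then $\delta=1/L$ satisfies $\delta_0\le\delta\le2\delta_0$. In particular, $\eps\le\delta/8$ and $u=y/\delta\le\delta^4$.

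Use Lemma~\ref{lem:beta} for $j\le5$ and $\beta_j\le2$ for $j\ge6$. The left side of \eqref{eq:hide}, in dimension six, is at most
\[
\frac{CK^2}{n}\big(u^8\delta^{12}+u^{10}\delta^4+u^{12}\big)
\le\frac{3CK^2}{n}\,y^8\delta^4
\le C'\Big\{\frac{n^7\eps^{12}}{k^6}+\Big(\frac{n^{39}\eps^{44}}{k^{34}}\Big)^{1/5}\Big\}
\]
for an absolute constant $C'$. This is at most $C'(c^7+c^{39/5})$, which is below $c_0$ for small $c$. For large $k_0$ we have $n,K\ge n_0$. Lemma~\ref{lem:hide} now gives $n_*>n$.

Finally, let $\eps=k^{-\gamma}$ with $0<\gamma<29/68$. Both terms of the minimum exceed both $\psi_2$ and $\sqrt k/\eps^2$ by a positive power of $k$. The last assertion follows from Theorem~\ref{thm:phase}. \qed

\end{document}
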